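\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\Phi_{\text{eff}}}
\newcommand{\Ps}{\Phi^{\ast}}

\begin{document}

\title{Extensive Empirical Integrated Information of Uncoupled Neurons\\
in a Spiking-Bursting Model with Many Astrocytes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the ``spiking-bursting'' model of a neuron-astrocyte network, one hidden process makes all neurons burst together, and the empirical Integrated Information never exceeds one bit. We solve an extension in which $N\to\infty$ uncoupled, memoryless neurons are driven through random overlapping domains by many independent astrocytes, each with burst probability $N^{-\alpha}$ and positive time correlation. The ``whole minus sum'' information at the minimum information bipartition is negative below an explicit threshold in the astrocytic entropy per neuron. In a window above the threshold it is proportional to $N$ with an explicit positive coefficient, apart from at most one parameter value which is left open. Above the threshold, the ``decoder based'' measure differs from it on every bipartition by a vanishing amount per neuron of the smaller part. We also consider arbitrary stationary networks of conditionally independent binary neurons, recurrent ones included. If their firing probabilities change on average by $\Delta$ over the time lag, both measures are at most $\log_2(5/4)+2\Delta$ bits per neuron. The constant $\log_2(5/4)$ is sharp: uncoupled neurons with a suitable monotone response approach it at arbitrarily small $\Delta$.
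\end{abstract}

\maketitle

\section{Introduction}

Integrated information (II) \cite{tononi,balduzzi} is meant to quantify how far the dynamics of a system is irreducible to that of its parts. Its ``empirical'' versions, such as the ``whole minus sum'' measure \cite{barrett} and the ``decoder based'' measure \cite{oizumi}, need only the joint distribution of two observed states. They are compared on small Gaussian networks in \cite{mediano}.

The spiking-bursting model was introduced in \cite{astro} to explain how astrocytes produce positive II in a small group of neurons. Kanakov, Gordleeva and Zaikin \cite{source} located its sign transition, found that II is quadratic in a weak time correlation of bursts, and observed numerically that the two measures approach each other when spiking is strong. The mechanism has two limitations. It gives at most one bit \cite{source}, and at a fixed spike probability the ``whole minus sum'' II becomes negative as the network grows \cite{astro}. It was speculated in \cite{astro} that richer astrocyte-induced patterns might allow positive II in large networks, and spatially patterned bursting was proposed in \cite{source} as an extension.

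The present study shows that patterned bursting alone removes both limitations, and determines how much II it can produce. We take many independent copies of the bursting process, each acting on a random set of neurons, with no coupling among neurons or among astrocytes. In a limit of rare bursts we compute II explicitly and find a parameter window where it is extensive, that is, proportional to the number of neurons. In this window the two measures coincide to leading order. Finally, we prove that the largest II of conditionally independent binary neurons is $\log_2(5/4)$ bits per neuron in the limit of large networks and slowly varying firing probabilities. The upper bound allows arbitrary recurrent connections, while the networks which approach it have none.

Large II has been obtained before in other settings. Error-correcting codes and expanders were used in \cite{aaronson} for interacting gates, and codes in \cite{tegmark} for a static measure; coding also underlies our result. A mean-field thermodynamic limit was studied in \cite{aguilera}. Bounds and constructions for the interventional versions of the theory are given in \cite{zaeemzadeh,mayeux}. A common input is known to affect empirical measures \cite{langer}, and Ref.~\cite{faccio} gives two uncoupled sites with one bit of effective information. We know of no earlier proof that a common input gives extensive II at the minimum information bipartition, nor of a sharp bound on this effect.

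Our model has the structure of noisy group testing \cite{aldridge}, with astrocytes as items and neurons as tests. The one-time entropy formula below is of the ``all-or-nothing'' type studied in \cite{truong,niles}, and we claim no novelty for it. The main additional work concerns two correlated times, bipartitions down to a single neuron, and the mismatched decoder.

Sections~\ref{sec_defs}--\ref{sec_scaling} define the measures, the model and the limit. Section~\ref{sec_wms} treats the ``whole minus sum'' measure, and Section~\ref{sec_cmp} compares it to the ``decoder based'' one. The sharp bound is obtained in Section~\ref{sec_cap}. Longer derivations are placed in the Appendices.

\section{Definition of the II Measures}\label{sec_defs}

Let $\xi(t)\in\{0,1\}^N$ be a stationary process. For a fixed lag $\tau>0$ put $x=\xi(t)$, $y=\xi(t+\tau)$ and $z=(x,y)$. A subscript $A$ restricts a state to a set of neurons. The symbol $\log$ has base 2, and $h$ is the binary entropy. We write
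\begin{equation}\label{eq_IA}
I_A=I(x_A;y_A)=2H(x_A)-H(z_A).
\end{equation}

For a bipartition of a set $S$ into non-empty parts $A$ and $B$, the effective information \cite{barrett} is
\begin{equation}
\Pe(AB)=I_S-I_A-I_B .
\end{equation}
The minimum information bipartition (MIB) minimizes $\Pe(AB)/\min\{H(x_A),H(x_B)\}$, with ties broken arbitrarily, and $\Phi(S)$ is the value of $\Pe$ there. We write $\Phi$ when $S$ is the whole network. The largest value $\Phi^{\max}=\max_S\Phi(S)$ is the II of the ``main complex''.

The ``decoder based'' measure \cite{oizumi} for a bipartition of the whole network is
\begin{equation}\label{eq_star}
\Ps(AB)=I(x;y)-\sup_\beta\,\E\log\frac{q(y|x)^\beta}{\sum_{x'}P(x')\,q(y|x')^\beta},
\qquad q(y|x)=P(y_A|x_A)P(y_B|x_B).
\end{equation}
We denote by $\Ps$ its value at its own MIB, with the same normalization. At $\beta=1$ the denominator in \eqref{eq_star} is a probability distribution in $y$, so the supremum is at least $H(y)-H(y_A|x_A)-H(y_B|x_B)$. This gives the familiar bound by stochastic interaction (cf.\ \cite{amari}),
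\begin{equation}\label{eq_SI}
\max\{\Pe(AB),\Ps(AB)\}\le \Pe(AB)+I(y_A;y_B)=H(y_A|x_A)+H(y_B|x_B)-H(y|x).
\end{equation}

We will also use a standard inequality of Shearer type \cite{madiman}. Let $U_1,\dots,U_K$ be independent and let $X$ be any variable. Let $T$ be a random index set, independent of $(U,X)$, which contains each index with probability $t$. Then
\begin{equation}\label{eq_shearer}
\E_T\, I(X;U_T)\le t\,I(X;U).
\end{equation}
Indeed, independence and the chain rule give $I(X;U_T)\le\sum_{j\in T}I(X;U_j|U_1,\dots,U_{j-1})$.

\section{Spiking-Bursting Model with Many Astrocytes}\label{sec_model}

There are $M$ astrocytes, which are independent copies of a stationary dichotomous process. Let $v_j,v'_j\in\{0,1\}$ be the states of astrocyte $j$ at times $t$ and $t+\tau$, where 1 means a burst. As in \cite{source}, their law is given by the burst probability $p$ and the correlation coefficient $\rho$:
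\begin{equation}
\Pr(v_j=1)=p,\qquad \Pr(v_j=1,\,v'_j=0)=p(1-p)(1-\rho).
\end{equation}
We assume $0<\rho\le1$.

A contact matrix $G\in\{0,1\}^{N\times M}$ specifies which astrocytes act on which neurons. Neuron $i$ receives $b_i=\sum_jG_{ij}v_j$ bursts and fires with probability $f(b_i)$. Given the astrocytic process, firing is independent across neurons and times. Only the neurons are observed. The \emph{spiking-bursting rule} is
\begin{equation}\label{eq_rule}
f(0)=s\in(0,1),\qquad f(b)=1\quad(b\ge1),
\end{equation}
where $s$ is the spontaneous spike probability. With one astrocyte contacting all neurons, this is the model of \cite{source} with independent spiking.

The analysis covers other responses as well. Put $W(1|b)=f(b)$ and $W(0|b)=1-f(b)$. We assume throughout that $f$ is \emph{admissible}: it is non-constant, and there is $\kappa>0$ such that for both $e\in\{0,1\}$
\begin{equation}\label{eq_adm}
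W(e|0)\ge\kappa,\qquad W(e|b)>0\ \Longrightarrow\ W(e|b')\ge\kappa\ \text{ for all } b'\le b .
\end{equation}
The rule \eqref{eq_rule} is admissible, and so is every non-constant $f$ with values in $[\kappa,1-\kappa]$.

\section{Scaling of the Model Parameters}\label{sec_scaling}

Let $k=Mp$ be the mean number of bursting astrocytes, and put $\ell=\log(1/p)$. The entries of $G$ are drawn independently and equal 1 with probability $g=\nu/k$, so a neuron receives $\nu>0$ bursts on average. We fix $f,\nu,\rho$ and let
\begin{equation}\label{eq_limit}
N\to\infty,\qquad p\to0,\qquad k\to\infty,\qquad k\ell/N\to R\in(0,\infty).
\end{equation}
The \emph{load} $R$ is the limiting astrocytic entropy per neuron, $Mh(p)/N$. The \emph{polynomial regime} is the case $p=N^{-\alpha}$ with any fixed $\alpha>0$.

All information measures are computed at fixed $G$. ``With high probability'' (whp) means with probability tending to one over the choice of $G$. All $o(\cdot)$ terms are uniform over the sets of neurons concerned.

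The results are expressed through the statistics of a single neuron. Let $u,w,w'$ be independent Poisson variables with means $\rho\nu$, $(1-\rho)\nu$, $(1-\rho)\nu$. They count the bursts received at both times, at the first time only, and at the second time only. Given them, let $X$ and $Y$ be independent bits with means $f(u+w)$ and $f(u+w')$. Put $Z=(X,Y)$ and
\begin{equation}\label{eq_single}
J=I(X;Y),\qquad R_-=I(X;u+w),\qquad\text{so that}\quad I(Z;u,w,w')=2R_--J .
\end{equation}
Define two convex piecewise linear functions,
\begin{subequations}\label{eq_F}
\begin{align}
F_1(a)&=\max\{0,\ aR_--R\},\\
F_2(a)&=\max\big\{0,\ aI(Z;u)-\rho R,\ aI(Z;w,w')-2(1-\rho)R,\ a(2R_--J)-(2-\rho)R\big\}.\label{eq_F2}
\end{align}
\end{subequations}
Then $F_2(a)>0$ exactly when $aR_+>R$, where
\begin{equation}\label{eq_Rplus}
R_+=\max\left\{\frac{I(Z;u)}{\rho},\ \frac{I(Z;w,w')}{2(1-\rho)},\ \frac{2R_--J}{2-\rho}\right\}
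\end{equation}
and the middle entry is omitted at $\rho=1$.

\begin{lemma}\label{lem_window}
We have $0<J<I(X;u)\le\rho R_-$. Consequently $0<R_-<R_+$.
\end{lemma}

\begin{proof}
Let $\bar f(b)=\E f(b+w)$. Then $\bar f=\exp[(1-\rho)\nu(\mathcal S-1)]f$, where $\mathcal S$ is the shift on bounded sequences. This operator is invertible and fixes constants, so $\bar f$ is non-constant. Hence $\mathrm{Cov}(X,Y)=\mathrm{Var}\,\bar f(u)>0$ and $J>0$.

Since $X$ and $Y$ are independent given $u$, we have $I(X;u)-J=I(X;u|Y)$. If this vanished, $\bar f$ would be constant on the support of $u$ given $Y=e$, for each $e$. The two supports cover all values of $u$, and both contain 0 by \eqref{eq_adm}. Thus $\bar f$ would be constant, a contradiction.

For rational $\rho$, split $u+w$ into identically distributed independent Poisson summands. Then \eqref{eq_shearer} gives $I(X;u)\le\rho R_-$, and continuity extends this to all $\rho$. Finally, $J<\rho R_-$ makes the last entry of \eqref{eq_Rplus} larger than $R_-$.
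\end{proof}

\section{Analysis of the ``Whole Minus Sum'' Measure in Large Networks}\label{sec_wms}

The starting point is a formula for the entropies of all $2^N$ subsystems, derived in Appendix~\ref{app_ent}.

\begin{theorem}\label{th_ent}
In the limit \eqref{eq_limit}, whp every set $A$ of neurons satisfies, with $a=|A|/N$,
\begin{equation}
H(x_A)/N=aH(X)-F_1(a)+o(1),\qquad H(z_A)/N=aH(Z)-F_2(a)+o(1),
\end{equation}
and therefore
\begin{equation}\label{eq_Ilimit}
I_A/N=aJ+F_2(a)-2F_1(a)+o(1).
\end{equation}
\end{theorem}

The four entries of \eqref{eq_F2} correspond to four ways of describing $z_A$. One may list no bursts, the persistent ones, the transient ones, or all of them, and then encode each neuron separately.

Large subsystems saturate:
\begin{equation}\label{eq_sat}
I_A/N=\rho R+o(1)\qquad\text{if } aR_-\ge R .
\end{equation}
Here the upper bound follows from $I_A\le I(v;v')=N\rho R+o(N)$. The lower bound follows by inserting the last entry of \eqref{eq_F2} into \eqref{eq_Ilimit}.

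\begin{theorem}\label{th_phase}
In the polynomial regime the following holds whp.
\begin{enumerate}
\item[(i)] If $R<R_-$, then $\Phi<0$.
\item[(ii)] If $R_-<R<R_+$ and $R\ne R_+/2$, then both parts of the MIB have $N/2+o(N)$ neurons, and
\begin{equation}\label{eq_main}
\Phi/N=F_2(1)-2F_2(1/2)+o(1),\qquad F_2(1)-2F_2(1/2)>0 .
\end{equation}
\item[(iii)] If $R\ge R_+$, then $\Phi=o(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $a>0$ with $aR_-<R<(1-a)R_-$, and take $|A|=\lfloor aN\rfloor$. By \eqref{eq_sat} and \eqref{eq_Ilimit}, $\Pe(AB)=-I_A+o(N)\le-aJN+o(N)$. One negative bipartition makes $\Phi$ negative.

If $R>R_-$, then $F_1$ vanishes on $[0,1]$. For $a=|A|/N\le1/2$, Theorem~\ref{th_ent} gives $\min\{H(x_A),H(x_B)\}=aNH(X)+o(N)$ and
\begin{equation}\label{eq_varphi}
\Pe(AB)/N=\varphi(a)+o(1),\qquad \varphi(a)=F_2(1)-F_2(a)-F_2(1-a).
\end{equation}
For $R\ge R_+$ we have $\varphi\equiv0$, which proves (iii).

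(ii) The convex function $F_2$ has a kink at $R/R_+\in(0,1)$, so $\varphi(1/2)>0$. The function $\varphi$ is concave and $\varphi(0)=0$, so $\varphi(a)/a$ is non-increasing. Suppose that $\varphi(a)/a=2\varphi(1/2)$ for some $a\in(0,1/2)$. Then $\varphi$ is linear on $[0,1/2]$, which forces $F_2$ to be affine on $[0,1/2]$ and on $[1/2,1]$. The kink is then at $1/2$, which was excluded. Hence
\begin{equation}\label{eq_mu}
\mu\ge\varphi(a)/a>2\varphi(1/2)\qquad(0<a<1/2),
\end{equation}
where $\mu=\varphi'(0)$ is the left derivative of $F_2$ at 1. For any fixed $\delta>0$, the minimizers among bipartitions with $a\ge\delta$ are therefore asymptotically balanced.

Theorem~\ref{th_ent} is too coarse for very small $A$. Appendix~\ref{app_cuts} shows that for some $\delta>0$, whp
\begin{equation}\label{eq_small}
\Pe(AB)\ge(\mu-o(1))|A|,\quad H(x_A)\le(H(X)+o(1))|A|\qquad\text{for all } 1\le|A|\le\delta N .
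\end{equation}
By \eqref{eq_mu}, none of these bipartitions is the MIB.
\end{proof}

For the rule \eqref{eq_rule} the threshold is
\begin{equation}
R_-=h\big(e^{-\nu}(1-s)\big)-e^{-\nu}h(s),
\end{equation}
which decreases from $h(e^{-\nu})$ to 0 as $s$ grows. At a fixed load $R<h(e^{-\nu})$, increasing the spontaneous activity thus turns II positive, as in \cite{source}. Here the transition is a jump from negative to extensive values.

At $\rho=1$ we have $R_+=2R_--J$, the exceptional load lies outside the window, and \eqref{eq_main} reduces to
\begin{equation}\label{eq_frozen}
\Phi/N\to 2R_--J-R .
\end{equation}
For example, at $e^{-\nu}=1/2$ and $s=1/4$ the window is approximately $0.549<R<0.829$. At its lower edge II is $\frac58h(\frac3{20})-\frac18h(\frac14)\approx0.280$ bits per neuron.

The main complex is extensive below the threshold too, and this does not require the polynomial regime.

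\begin{theorem}\label{th_complex}
Let $R<R_+$ and $a_*=\min\{1,R/R_-\}$. In the limit \eqref{eq_limit}, whp
\begin{equation}\label{eq_complex}
\Phi^{\max}/N=F_2(a_*)-2F_2(a_*/2)+o(1),\qquad F_2(a_*)-2F_2(a_*/2)>0 .
\end{equation}
\end{theorem}

\begin{proof}
Positivity holds because the kink $R/R_+$ lies in $(0,a_*)$. Fix $0<\eta<a_*$ and let $|S|=aN$. If $a>a_*+\eta$, splitting off $\lfloor\eta N\rfloor$ neurons shows that $\Phi(S)<0$, as in part (i) above. If $a\le a_*+\eta$, then $0\le F_1\le\eta R_-$ on $[0,a]$. By convexity of $F_2$, every bipartition of $S$ then has
\[
\Pe/N\le F_2(a)-2F_2(a/2)+4\eta R_-+o(1).
\]
The function $F_2(a)-2F_2(a/2)$ is continuous and non-decreasing, so $\eta\to0$ gives the upper bound.

For the lower bound take $a<a_*$ close to $a_*$, with $R/a\neq R_+/2$. The first $\lfloor aN\rfloor$ neurons form a network with load $R/a\in(R_-,R_+)$. Appendix~\ref{app_cuts} shows that such a network obeys \eqref{eq_main} after $o(N)$ neurons are deleted. Rescaling \eqref{eq_F2}, the resulting set has $\Phi(S)/N=F_2(a)-2F_2(a/2)+o(1)$. Let $a\to a_*$.
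\end{proof}

Here $p$ may tend to zero arbitrarily slowly. By a diagonal argument, for each $\varepsilon>0$ and each sufficiently small \emph{fixed} $p$, Eq.~\eqref{eq_complex} holds within $\varepsilon$ with probability at least $1-\varepsilon$ for all large $N$. So $O(N)$ astrocytes and $O(N)$ contacts already suffice for extensive II.

For $R\le R_-$ the result has a simple form:
\begin{equation}\label{eq_peak}
\Phi^{\max}/N\to\frac{R}{R_-}\,(\rho R_--J)\qquad\text{if } \rho\le1/2 \text{ or } \rho=1 .
\end{equation}
By rescaling it suffices to check this at $R=R_-$. There \eqref{eq_sat} gives $F_2(1)=\rho R_--J$. Also $F_2(1/2)=0$, because $I(Z;u)\le2I(X;u)\le2\rho R_-$, while $I(Z;w,w')$ is at most $2R_-$ and vanishes at $\rho=1$. As $\rho\to0$ we have $\mathrm{Cov}(X,Y)\le\Pr(u>0)\le\rho\nu$, so $J=O(\rho^2)$. The limit \eqref{eq_peak} is thus linear in a weak time correlation, whereas II for a single astrocyte is quadratic \cite{source}.

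\section{Comparison of the Two Measures}\label{sec_cmp}

The convergence of the two measures, seen numerically in \cite{source}, has the following counterpart in large networks.

\begin{theorem}\label{th_cmp}
In the polynomial regime with $R>R_-$, there is $\gamma>0$ such that whp every bipartition of the network satisfies
\begin{equation}\label{eq_equiv}
|\Ps(AB)-\Pe(AB)|\le N^{-\gamma}\min\{|A|,|B|\}.
\end{equation}
Parts (ii) and (iii) of Theorem~\ref{th_phase} hold for $\Ps$ as well.
\end{theorem}

\begin{proof}
Let $|A|\le|B|$. Appendix~\ref{app_indep} shows that simultaneous spikes are nearly independent: for some $\gamma_0>0$, whp all bipartitions satisfy
\begin{equation}\label{eq_Q}
Q(A):=\sum_{i\in A}H(x_i)-H(x_A|x_B)\le N^{-\gamma_0}|A| .
\end{equation}
Since $I(y_A;y_B)=I(x_A;x_B)\le Q(A)$, Eq.~\eqref{eq_SI} gives the upper bound on $\Ps-\Pe$.

For the lower bound we use a test distribution, as in the variational description of mismatched decoding \cite{merhav}. All probabilities $P(x,y)$ are positive by \eqref{eq_adm}. Given $y$, draw a surrogate past $\tilde x$ from $\tilde P(\tilde x|y)=P(\tilde x_A|y_A)P(\tilde x_B|y_B)$. For every $\beta$, Jensen's inequality gives
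\[
\log\sum_{x'}P(x')q(y|x')^\beta\ge\E\left[\log\frac{P(\tilde x)\,q(y|\tilde x)^\beta}{\tilde P(\tilde x|y)}\ \Big|\ y\right].
\]
The pair $(\tilde x_A,y_A)$ has the law of $(x_A,y_A)$, and likewise for $B$. Hence $\E\log q(y|\tilde x)=\E\log q(y|x)$, and $\beta$ cancels in \eqref{eq_star}. The supremum there is at most $-\E\log P(\tilde x)-H(x_A|y_A)-H(x_B|y_B)$. Using $H(x)\le H(x_A)+H(x_B)$, we get
\begin{equation}\label{eq_D}
\Ps(AB)\ge\Pe(AB)-D,\qquad D=\E\log P(x)-\E\log P(\tilde x).
\end{equation}
Appendix~\ref{app_D} derives from \eqref{eq_Q} the bound $D\le C|A|N^{-\gamma_0/4}\log N$, with a constant $C$. This proves \eqref{eq_equiv}. Equations \eqref{eq_varphi} and \eqref{eq_small} now hold for $\Ps(AB)$, so the proofs of (ii) and (iii) apply unchanged.
\end{proof}

\section{Maximal II at Slowly Varying Firing Probabilities}\label{sec_cap}

We now ask how much more II other architectures could produce. A \emph{rate network} is a jointly stationary process $(\xi(t),\theta(t))$ with $\theta(t)\in[0,1]^N$, such that given $\theta(t)$ and all earlier spikes, the bits $\xi_i(t)$ are independent with means $\theta_i(t)$. The rates $\theta_i$ may depend on hidden processes and on past spikes in any way. Our model is the case $\theta_i=f(b_i)$. Write $\theta=\theta(t)$, $\theta'=\theta(t+\tau)$, and
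\begin{equation}
\Delta=\frac1N\sum_i\E|\theta'_i-\theta_i|,\qquad c_i=H(y_i|x_i)-\E h(\theta_i).
\end{equation}

\begin{theorem}\label{th_cap}
\textup{(a)} For every rate network and every bipartition,
\begin{equation}\label{eq_cap}
\max\{\Pe(AB),\Ps(AB)\}\le\sum_ic_i\le N\left(\log\tfrac54+2\Delta\right).
\end{equation}
\textup{(b)} For every $\varepsilon>0$ there are a non-decreasing admissible $f$ and parameters $\nu$, $R$ and $\rho<1$ such that, in the polynomial regime, whp
\[
\Delta\le\varepsilon,\qquad \min\{\Phi,\Ps\}\ge N\left(\log\tfrac54-\varepsilon\right).
\]
The same is possible with $\rho=1$ and $\Delta=0$.

In particular, for any sequence $\Delta_N\to0$, the suprema of $\Phi/N$ and of $\Ps/N$ over all rate networks with $N$ neurons and $\Delta\le\Delta_N$ both tend to $\log(5/4)\approx0.322$.
\end{theorem}

\begin{proof}
(a) In \eqref{eq_SI} we have $H(y_A|x_A)+H(y_B|x_B)\le\sum_iH(y_i|x_i)$ and $H(y|x)\ge H(y|x,\theta')=\sum_i\E h(\theta_i)$. This gives the first inequality.

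Predict that $y_i$ repeats $x_i$ with probability $4/5$. The cross entropy of this prediction gives
\[
H(y_i|x_i)\le\log\tfrac54+2\Pr(y_i\ne x_i).
\]
Moreover,
\[
\Pr(y_i\ne x_i)=\E[x_i(1-\theta'_i)+(1-x_i)\theta'_i]\le2\,\E[\theta_i(1-\theta_i)]+\E|\theta'_i-\theta_i| .
\]
The inequality $h(\theta)\ge4\theta(1-\theta)$ \cite{topsoe} completes the proof of (a).

(b) The last inequality is an equality at $\theta=0,\frac12,1$, which suggests a response with three levels. Let $f$ equal $\kappa$ below the $30\%$ quantile of the Poisson($\nu$) law, $1-\kappa$ above its $70\%$ quantile, and $1/2$ in between. First take $\rho=1$. As $\nu\to\infty$ and $\kappa\to0$, the law of $f(u)$ tends to the law on $\{0,\frac12,1\}$ with weights $\frac3{10},\frac25,\frac3{10}$. In this limit $X$ is a fair bit and $\Pr(X\neq Y)=1/5$. Therefore
\[
R_--J=H(Y|X)-\E h(f(u))\ \to\ h(\tfrac15)-\tfrac25=\log\tfrac54 .
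\]
Fix $\nu$ and $\kappa$ close to this limit, and take $R$ slightly above $R_-$. Equation \eqref{eq_frozen} and Theorem~\ref{th_cmp} give the claim for $\rho=1$.

The function $F_2$ is continuous in $\rho$ and $R$, and $R_-$ does not depend on $\rho$. The bound therefore persists for $\rho$ slightly below 1, after moving $R$ off the exceptional value if necessary. Whp every neuron has at most $2\nu/p$ contacts, and each contacting astrocyte switches with probability at most $2p(1-\rho)$. Hence $\Delta\le4\nu(1-\rho)$.
\end{proof}

For independent astrocytes with any contact matrix, the first bound in \eqref{eq_cap} improves to
\begin{equation}\label{eq_rhobound}
\Pe(AB)\le\rho\sum_ic_i .
\end{equation}
To see this, generate $v'$ by keeping each $v_j$ with probability $\rho$ and redrawing it otherwise. If $T$ is the kept set, \eqref{eq_shearer} gives $I(x;y)\le\E_TI(x;v_T)\le\rho I(y;v')$. Thus $\Pe\le\rho\,[I(y;v')-I_A-I_B]$. The bracket is at most $\sum_ic_i$, because $I(y;v')\le H(y_A)+H(y_B)-\sum_i\E h(\theta_i)$.

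For neurons with the statistics of Section~\ref{sec_scaling} we have $c_i=R_--J$. The value \eqref{eq_peak} at $R=R_-$ falls short of \eqref{eq_rhobound} by $(1-\rho)J$ per neuron. At given single-neuron statistics, random contacts are thus asymptotically optimal at $\rho=1$, and optimal to first order as $\rho\to0$.

\section{Discussion}

The two thresholds have a simple meaning. Below $R_-$, a large part of the network already captures all the predictive information, so the rest is redundant and II is negative. The same happens with a single astrocyte in a large network. Above $R_+$, the astrocytic state is too rich to leave a collective trace even in two observations, and the neurons behave as independent to leading order. In between, each single state of the network looks like independent noise, but two successive states are jointly constrained by the bursts they share. The constraint is weaker or absent within a part of the network, and II measures the difference.

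This confirms, within a stochastic model, the expectation of \cite{astro} that astrocytes can induce positive II in large networks. It also limits what the empirical measures can show. Extensive II across every balanced bipartition, together with agreement of the two measures, is compatible with a complete absence of coupling between neurons. When firing probabilities vary slowly, recurrent connections do not raise the maximal II to leading order. The rule \eqref{eq_rule} already reaches about $87\%$ of that maximum.

The results concern exact distributions and the normalized MIB of \cite{barrett,source}. The unnormalized minimum of $\Pe$ never exceeds two bits \cite{faccio}, and interventional versions of the theory assign no integration across the units of a feedforward system (see, e.g., \cite{portillo}). Our contacts are random and ignore the spatial arrangement of real astrocytes. We have not determined $\Phi$ at $R=R_-$ or at the exceptional load $R=R_+/2$, where all macroscopic bipartitions tie to leading order. The value of $\Ps$ for $R\le R_-$ also remains open.

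\appendix

\section{Expressing the entropies of subsystems}\label{app_ent}

In the Appendices $N$ is large, $C$ denotes constants independent of $N$, and $\bar H$ is the average of an entropy over $G$. Equivalently, $\bar H$ is the entropy conditional on $G$.

\subsection{Concentration}

Flipping one entry $G_{ij}$ affects only $z_i$, and only when astrocyte $j$ bursts at one of the two times. This has probability at most $2p$. By Fano's inequality, $H(x_A)$ and $H(z_A)$ change by at most $h(2p)+2p\log3\le3p\ell$. The next lemma therefore applies to all entropies and conditional entropies of neurons used below, and to their averages over some of the rows of $G$.

\begin{lemma}\label{lem_conc}
Let $F$ be a function of $m$ rows of $G$, the other rows being fixed. Suppose that flipping one entry changes $F$ by at most $9p\ell$. Put $\lambda_0=p^{-1/2}/\ell$. For $p$ small enough, depending only on $\nu$,
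\begin{equation}\label{eq_conc}
\E e^{\pm\lambda_0(F-\E F)}\le e^{81\nu m},\qquad
\Pr\big(|F-\E F|>p^{1/8}m\big)\le2\exp(-mp^{-1/4}).
\end{equation}
\end{lemma}

\begin{proof}
Expose the $mM$ entries one at a time. Each martingale increment of $\pm\lambda_0F$ has the form $t(G_{ij}-g)$, where $t$ is determined by earlier entries and $|t|\le9\sqrt p\le1$. Its conditional exponential moment is at most $\exp[g(e^t-1-t)]\le\exp(81gp)$. Since $Mgp=\nu$, the first bound follows. Markov's inequality gives the second, because $p^{-3/8}/\ell-81\nu\ge p^{-1/4}$.
\end{proof}

With $m=N$, the probability in \eqref{eq_conc} is $o(2^{-N})$. It therefore suffices to prove Theorem~\ref{th_ent} for the averages $\bar H$, which depend only on $n=|A|$.

Call an astrocyte \emph{active} if $(v_j,v'_j)\ne(0,0)$, and call this pair its \emph{type} $\sigma\in\{11,10,01\}$. Type $\sigma$ has probability $(r_\sigma+o(1))p$, where $r_{11}=\rho$ and $r_{10}=r_{01}=1-\rho$. At $\rho=1$ we discard the last two types. The types correspond to $u,w,w'$. For a set $\Sigma$ of types, put $r_\Sigma=\sum_{\sigma\in\Sigma}r_\sigma$, and let $H_\Sigma$ be the entropy of $Z$ given the corresponding Poisson variables. We will show that
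\begin{equation}\label{eq_minSigma}
\bar H(z_A)=\min_\Sigma\,[NRr_\Sigma+nH_\Sigma]+o(N).
\end{equation}

\subsection{Upper bound}

List the astrocytes whose types are in $\Sigma$, together with these types. The list has entropy $NRr_\Sigma+o(N)$. Together with $G$, it determines how many astrocytes of each such type contact each neuron. The three counts for a neuron converge in total variation to $(u,w,w')$. Since $z_i$ takes four values, its entropy given the counts in $\Sigma$ converges to $H_\Sigma$. Subadditivity of entropy gives the upper bound in \eqref{eq_minSigma}.

\subsection{Lower bound}

We combine a decomposition by overlap, usual in support recovery \cite{scarlett}, with a fractional moment bound as in channel resolvability \cite{hayashi}.

Give every astrocyte an independent label, namely the type it will have if it is active. Activity is decided independently of the label. Let $\omega$ consist of all labels and of the numbers $K_\sigma$ of active astrocytes with each label, and put $K=\sum_\sigma K_\sigma$. With probability $1-o(1)$ we have $K_\sigma=(r_\sigma+o(1))k$, and the active fraction of each label class is at most $3p$. Conditioning reduces entropy, so it suffices to bound the entropy given such an $\omega$.

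Given $\omega$, the active set $V$ is uniform among sets with the prescribed label counts. By symmetry we may fix $V$. For $T\subseteq V$, let $W_T(z_i|G_{iT})$ be the conditional law of $z_i$ given the entries of row $i$ in the columns $T$. Put
\[
L_T=\prod_{i\in A}W_T(z_i|G_{iT}).
\]
The probability $P(z_A|G,\omega)$ is the average likelihood of $z_A$ under an independent copy $V'$ of the active set. Columns outside $V$ are independent of $z_A$ and of the columns in $V$. Averaging over them turns the likelihood under $V'$ into $L_{V\cap V'}$, because $V'\setminus V$ and $V\setminus V'$ have the same label counts. Also $\Pr(V'\supseteq T)\le(3p)^{|T|}$. Jensen's inequality over the columns outside $V$ yields
\begin{equation}\label{eq_jensen}
\bar H(z_A|\omega)\ge-\E\log\sum_{T\subseteq V}(3p)^{|T|}L_T .
\end{equation}

For non-negative random variables $a_T$ and $0<\lambda\le1$, the bound $(\sum a_T)^\lambda\le\sum a_T^\lambda$ gives
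\begin{equation}\label{eq_frac}
\E\log\sum_Ta_T\le\lambda^{-1}\log\sum_T\E a_T^\lambda .
\end{equation}
We have $e^t\le1+t+t^2/2$ for $t\le0$, and $\E\ln^2W_T\le16/e^2$. Hence $\log\E W_T^\lambda\le-\lambda H(z_1|G_{1T})+2\lambda^2$. The rows are independent and there are $2^K$ sets $T$, so
\begin{equation}
\bar H(z_A|\omega)\ge\min_T\Psi(T)-K/\lambda-2\lambda n,\qquad
\Psi(T)=|T|\log\frac1{3p}+nH(z_1|G_{1T}).
\end{equation}
Since $K=O(N/\ell)$, the choice $\lambda=\ell^{-1/2}$ makes both error terms $o(N)$.

The function $\Psi$ is submodular, because $H(z_1|G_{1T})=H(z_1,G_{1T})-|T|h(g)$. A union of minimizers of a submodular function is a minimizer. The largest minimizer is therefore invariant under all label-preserving permutations of $V$, and so consists of whole label classes. For such $T$, Poisson convergence gives $\Psi(T)=NRr_\Sigma+nH_\Sigma+o(N)$. This proves \eqref{eq_minSigma}.

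The bracket in \eqref{eq_minSigma} is itself submodular in $\Sigma$, and is symmetric under exchange of the types 10 and 01. Its largest minimizer thus contains both of them or neither. The four remaining sets give the four entries of \eqref{eq_F2}.

For $x_A$, call an astrocyte active if $v_j=1$. The same argument, with a single type of weight 1, gives $\bar H(x_A)=\min\{nH(X),\,NR+n(H(X)-R_-)\}+o(N)$. This proves Theorem~\ref{th_ent}.

\section{Near independence of simultaneous spikes}\label{app_indep}

\begin{lemma}\label{lem_indep}
In the polynomial regime with $R>R_-$ there is $\gamma_0>0$ such that whp, for all $i$,
\[
H(x_i)=H(X)+o(1),\qquad H(x_i)-H(x_i|x_{-i})\le N^{-\gamma_0},
\]
where $x_{-i}$ is the state of all other neurons.
\end{lemma}

Equation \eqref{eq_Q} follows, since $H(x_A|x_B)\ge\sum_{i\in A}H(x_i|x_{-i})$.

\begin{proof}
Fix $\delta>0$ with $(1+\delta)R_-<R$. Consider $n\le(1+\delta)N$ neurons, adding independent rows to $G$ if necessary. Let $K$ be the number of bursting astrocytes, and let $m_K=\E f(\mathrm{Bin}(K,g))$. Put $h_0=h(\E m_K)$, which tends to $H(X)>0$. We first show that for some $\gamma_1>0$
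\begin{equation}\label{eq_resolv}
nh_0-O(N^{1-\gamma_1})\le\bar H(x_1,\dots,x_n)\le nh_0 .
\end{equation}
The upper bound is subadditivity. By Chebyshev's inequality, $|K-k|\le k^{2/3}$ except with probability $k^{-1/3}$. For such $K$ we have $h(m_K)=h_0+O(k^{-1/3})$, because $|m_{K+1}-m_K|\le g$. Fix such a $K$, and use the one-time version of \eqref{eq_jensen}.

Put $\Lambda_T=W_T(x_1|G_{1T})/W_\emptyset(x_1)$. This ratio is bounded by a constant $C_0$. On $[0,C_0]$ we have $t\ln^2t\le C(t\ln t-t+1)$. Averaging this at $t=\Lambda_T$ over the product of the marginal laws of $x_1$ and $G_{1T}$ gives $\E\ln^2\Lambda_T\le C\,\E\ln\Lambda_T$. Taylor's formula then yields
\[
\log\E\Lambda_T^\lambda\le\lambda(1+C\lambda)\,I(x_1;G_{1T})
\le\lambda(1+C\lambda)\,\frac{|T|}{K}\,(R_-+o(1)).
\]
The second step uses \eqref{eq_shearer} and exchangeability of the entries.

Fix $\lambda>0$ so small that $(1+C\lambda)(1+\delta)R_-<R$. Since $n/K\le(1+\delta+o(1))\ell/R$, there is $\gamma_2>0$ with
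\[
(3p)^{\lambda|T|}\,\E(L_T/L_\emptyset)^\lambda\le p^{\gamma_2|T|}\qquad\text{for all } T .
\]
Factor $L_\emptyset$ out of the sum in \eqref{eq_jensen} and apply \eqref{eq_frac}. The entropy given $K$ is then at least $nh(m_K)-\lambda^{-1}K\log(1+p^{\gamma_2})$. This proves \eqref{eq_resolv}.

Now fix $i$. Let $\psi_i$ be the average of $H(x_i|x_{-i})$ over row $i$. Take a set $A'$ of $m=\lfloor\delta N\rfloor$ new neurons, and let $F$ be the average of $H(x_{A'}|x_{-i})$ over their rows. Subadditivity gives $m\psi_i\ge F$, and \eqref{eq_resolv} gives $\E F\ge mh_0-O(N^{1-\gamma_1})$. Apply Lemma~\ref{lem_conc} to $F$, then to $H(x_i|x_{-i})$ as a function of row $i$, and then to $H(x_i)$, whose mean is at most $h_0$. Except with probability $6\exp(-p^{-1/4})$,
\[
h_0-O(N^{-\gamma_1}+p^{1/8})\le H(x_i|x_{-i})\le H(x_i)\le h_0+p^{1/8}.
\]
Since $p=N^{-\alpha}$, a union bound over $i$ completes the proof.
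\end{proof}

\section{Excluding strongly unbalanced bipartitions}\label{app_cuts}

Let $R_-<R<R_+$ and $R\neq R_+/2$. Fix $0<\delta<1/4$ such that $F_2$ vanishes on $[0,2\delta]$ and is affine, with slope $\mu$, on $[1-2\delta,1]$.

\subsection{The whole network in the polynomial regime}

We prove \eqref{eq_small}. Its second part follows from Lemma~\ref{lem_indep}. For the first part write
\begin{equation}\label{eq_three}
\Pe(AB)=H(z_A)-H(z_A|z_B)-2I(x_A;x_B).
\end{equation}
The last term is $o(|A|)$ by \eqref{eq_Q}. In the polynomial regime $\sum_{m\ge1}N^m\exp(-mp^{-1/4})\to0$. We may therefore apply Lemma~\ref{lem_conc} to the rows in $A$ for all non-empty $A$ simultaneously.

By submodularity and exchangeability, $\bar H(z_A)$ is a concave function of $|A|$. It vanishes at $|A|=0$, and equals $(H(Z)+o(1))|A|$ at $|A|=\lfloor\delta N\rfloor$. Hence whp
\begin{equation}\label{eq_zA}
H(z_A)\ge(H(Z)-o(1))|A|\qquad\text{for all } |A|\le\delta N .
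\end{equation}

It remains to bound $H(z_A|z_B)$. For any set $B'$, let $\psi(B')$ be the entropy of a new neuron's pair of states given $z_{B'}$, averaged over the new row. This function decreases as $B'$ grows. Put $m=\lfloor\delta N\rfloor$, and let $i_1,\dots,i_m$ be the last $m$ elements of $B$. Put $B_r=B\setminus\{i_{r+1},\dots,i_m\}$. The quantities
\[
H(z_{i_r}|z_{B_{r-1}})-\psi(B_{r-1}),\qquad r=1,\dots,m,
\]
are martingale differences. Each satisfies the first bound of \eqref{eq_conc} for one row, conditionally on the preceding rows. Their sum is therefore at least $-p^{1/8}m$, except with probability $\exp(-mp^{-1/4})=o(2^{-N})$. Whp, for all $B$ with $|B|\ge(1-\delta)N$,
\[
m\,\psi(B)\le\sum_{r=1}^m\psi(B_{r-1})\le H(z_B)-H(z_{B_0})+o(N)=m\,(H(Z)-\mu)+o(N),
\]
where the last step is Theorem~\ref{th_ent}.

Given the rows in $B$, the mean of $H(z_A|z_B)$ is at most $|A|\psi(B)$. Lemma~\ref{lem_conc} now gives $H(z_A|z_B)\le(H(Z)-\mu+o(1))|A|$. Together with \eqref{eq_three} and \eqref{eq_zA}, this proves \eqref{eq_small}.

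\subsection{A subnetwork in the general limit}

Assume only \eqref{eq_limit}. By \eqref{eq_mu} we may fix $\varepsilon>0$ with
\begin{equation}\label{eq_eps}
\frac{\mu-4\varepsilon}{H(X)+\varepsilon}>\frac{2\varphi(1/2)}{H(X)} .
\end{equation}
We delete $o(N)$ neurons in three steps.

First, delete all neurons with $H(x_i)>H(X)+\varepsilon$. The mean of $H(x_i)$ is at most $H(X)+o(1)$. By Lemma~\ref{lem_conc} and Markov's inequality, whp only $o(N)$ neurons are deleted.

Second, call $A$ \emph{deficient} if $H(z_A)\le(H(Z)-\varepsilon)|A|$. Delete a largest deficient set among those of size at most $2\delta N$. By Theorem~\ref{th_ent} it has size $o(N)$. A disjoint union of deficient sets is deficient, so no non-empty deficient set of size at most $\delta N$ remains. By \eqref{eq_IA}, all remaining sets of such size satisfy $I_A\le(J+3\varepsilon)|A|$.

Third, among sets of at least $(1-2\delta)N$ remaining neurons, choose $S$ to maximize $I_S-(J+\mu-\varepsilon)|S|$. By \eqref{eq_Ilimit}, this objective equals $\varepsilon|S|+o(N)$ plus a term independent of $S$. Hence $|S|=N-o(N)$. Maximality gives $I_S-I_{S\setminus A}\ge(J+\mu-\varepsilon)|A|$ for all $A\subset S$ with $|A|\le\delta N$.

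Every bipartition of $S$ with $|A|\le\delta N$ thus has $\Pe\ge(\mu-4\varepsilon)|A|$ and $H(x_A)\le(H(X)+\varepsilon)|A|$. By \eqref{eq_eps} it is not the MIB. The other bipartitions are governed by \eqref{eq_varphi} and \eqref{eq_mu}, so $\Phi(S)=N\varphi(1/2)+o(N)$.

\section{Estimating the cost of the surrogate past}\label{app_D}

We bound $D$ from \eqref{eq_D} by coupling $\tilde x$ to $x$. We use Marton's inequality \cite{marton} in the following form. If $\pi$ is a product law on $\{0,1\}^n$, any law $\pi'$ can be coupled to it with mean Hamming distance at most $\sqrt{n\,D_{\mathrm{KL}}(\pi'\|\pi)}$, where the divergence is in bits.

Let $\pi$ be the product of the laws of $x_i$, $i\in A$. The divergence of the law of $x_A$ given $x_B$ from $\pi$ has mean $Q(A)$. The parts $\tilde x_A$ and $\tilde x_B$ have the laws of $x_A$ and $x_B$, and data processing gives $I(\tilde x_A;\tilde x_B)\le I(y_A;y_B)=I(x_A;x_B)$. The corresponding mean divergence for $\tilde x$ is therefore at most $Q(A)$. Set $\tilde x_B=x_B$, and couple both conditional laws through $\pi$. The set $\Gamma\subseteq A$ on which $x$ and $\tilde x$ differ satisfies
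\begin{equation}\label{eq_Gamma}
\E|\Gamma|\le2\sqrt{|A|\,Q(A)}\le2N^{-\gamma_0/2}|A| .
\end{equation}

Next we compare $P(\tilde x)$ with $P(x)$. Under the rule \eqref{eq_rule}, removing one spike can make a burst pattern impossible, so the pattern must be changed as well. By Chernoff bounds, whp every neuron has at most $2\nu/p$ contacts and every astrocyte has at most $d=C\log N$ contacts.

Fix two words $x,\tilde x$ which differ on $\Gamma$. Let $\partial\Gamma$ be the set of astrocytes contacting $\Gamma$, and let $v^\circ$ be $v$ with these astrocytes switched off. Under $v^\circ$ the neurons in $\Gamma$ receive no bursts. At most $d\sum_{i\in\Gamma}b_i$ other neurons receive fewer bursts than under $v$, and the rest are unaffected. By \eqref{eq_adm},
\[
P(\tilde x|v^\circ)\ge P(x|v)\,\kappa^{|\Gamma|+d\sum_{i\in\Gamma}b_i}.
\]
Independence of the astrocytes now gives
\[
P(\tilde x)\ge(1-p)^{|\partial\Gamma|}\sum_vP(v)P(\tilde x|v^\circ)
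\ge(1-p)^{|\partial\Gamma|}\,P(x)\,\E\big[\kappa^{|\Gamma|+d\sum_{i\in\Gamma}b_i}\,\big|\,x\big],
\]
where $\Gamma$ is held fixed in the expectation. Since $p|\partial\Gamma|\le2\nu|\Gamma|$, Jensen's inequality yields
\[
\log P(x)-\log P(\tilde x)\le C\log N\sum_{i\in\Gamma}\big(1+\E[b_i|x]\big).
\]
Each $b_i$ is binomial with mean at most $2\nu$, so its second moment is bounded. Average over the coupling, and use the Cauchy--Schwarz inequality and \eqref{eq_Gamma}:
\[
D\le C\log N\,\big(\E|\Gamma|\big)^{1/2}\Big(\sum_{i\in A}\E(1+b_i)^2\Big)^{1/2}\le C|A|\,N^{-\gamma_0/4}\log N .
\]
This completes the proof of Theorem~\ref{th_cmp}.

\end{document}
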